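# Quantum exact learning at the cube root of the domain size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept class on $N$ points that is exactly learnable with $Q$ quantum membership queries is learnable with $O(Q^3\log N/\log Q)$ randomized ones (Arunachalam, Chakraborty, Lee, Paraashar and de Wolf, Quantum'21). This leaves room for a class with quantum complexity $O(N^{1/3})$ and classical complexity $\Omega(N)$. We show that no such class exists, and that the real limit is close to $N/\log N$.

First, we improve the simulation. If $Q=O(N^{1/3})$ then $O(N/\log N)$ randomized queries suffice, and if $Q\le N^{1/3}\operatorname{polylog}N$ then $O(N(\log\log N)^2/\log N)$ suffice. Second, we construct a class with $Q\le N^{1/3}\operatorname{polylog}N$ that needs $\Omega(N\log\log N/\log N)$ randomized queries. The construction uses a partial Boolean function on $m$ bits with quantum query complexity $\operatorname{polylog}m$ and randomized query complexity $\Omega(m)$. All bounds are for bounded error and count only queries.

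## 1 Introduction

### 1.1 Exact learning from membership queries

A concept class is a set $\mathcal C\subseteq\{0,1\}^N$. An exact learner queries bits of an unknown $c\in\mathcal C$ and must name $c$ with probability at least $2/3$. Let $R(\mathcal C)$ and $Q(\mathcal C)$ be the numbers of queries needed by randomized and quantum learners.

Servedio and Gortler [13] proved that $O(Q(\mathcal C)^3\log N)$ classical queries always suffice. Arunachalam, Chakraborty, Lee, Paraashar and de Wolf [3] used entropy to save a logarithm: if $Q(\mathcal C)\le q$ and $q\ge2$, then

$$R(\mathcal C)=O\left(\frac{q^3\log N}{\log q}\right).\tag{1}$$

Arunachalam, Gilani and Mande [4] recently gave a class that attains (1), refuting the conjecture $R=O(Q^2+Q\log N)$. Their class has $N=\Theta(q^{14})$, so its classical learner reads only about $N^{3/14}$ bits.

We study the point $N\approx q^3$, where (1) meets the trivial bound $R(\mathcal C)\le N$. Here the logarithm saved in [3] exactly cancels $\log N$. Thus (1) says that a class with $R(\mathcal C)=\Omega(N)$ has $Q(\mathcal C)=\Omega(N^{1/3})$. The standard example with linear classical complexity, the class of point functions, has $Q(\mathcal C)=\Theta(\sqrt N)$. How hard can a class be classically if about $N^{1/3}$ quantum queries learn it?

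### 1.2 A better classical simulation

Our first result shows that (1) is not tight at this point.

**Theorem 1.** *Let $\mathcal C\subseteq\{0,1\}^N$ satisfy $Q(\mathcal C)\le q$, where $q\ge2$. Then*

$$R(\mathcal C)=\begin{cases}O\left(q^3\,\dfrac{\log(2N/q^3)}{\log q}\right)&\text{if }N\ge q^3,\\[3mm] O\left(N\,\dfrac{\log^2(2q^3/N)}{\log q}\right)&\text{if }N\le q^3.\end{cases}$$

At $N=q^3$ this gains a factor $\log q$ over (1). Taking $q=\max(Q(\mathcal C),\lceil N^{1/3}\rceil)$ also gives

$$R(\mathcal C)=\Omega(N)\quad\Longrightarrow\quad Q(\mathcal C)\ge N^{1/3}\,2^{\Omega(\sqrt{\log N})}.$$

We use the greedy learner of [3]. The new ingredient is a Kraft-type inequality, which limits how many concepts of a quantum-learnable class can lie near any one string. It forces a posterior of high entropy to have a fairly balanced coordinate. Its proof is a form of Zhandry's recording method [17], and is close to the bounds on finding many marked items in [10, 11].

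### 1.3 A class that nearly attains the new bound

Our main result limits any further improvement.

**Theorem 2.** *There is a constant $a$ such that the following holds for all sufficiently large $N$. If $N^{1/3}\log^aN\le q\le\sqrt N$, then some class $\mathcal C\subseteq\{0,1\}^N$ has $Q(\mathcal C)\le q$ and*

$$R(\mathcal C)=\Omega\left(N\,\frac{\log(q^3/N)}{\log N}\right).$$

For $q=N^{1/3}\log^{a'}N$ with any constant $a'\ge a$, the largest possible classical complexity therefore lies between

$$\Omega\left(\frac{N\log\log N}{\log N}\right)\qquad\text{and}\qquad O\left(\frac{N(\log\log N)^2}{\log N}\right).$$

We do not close the remaining factor, which in general is at most $O(\log(q^3/N))$.

We take three ideas from [4]: hiding data in blocks that must be searched, placing data with limited independence, and letting the quantum learner unlock a cheat sheet in the sense of [2]. Two obstacles arise when the classical learner can make nearly $N$ queries.

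The first is that a single cheat sheet at a short secret address would be found. We use a sequence of scattered sheets of doubling size, each holding the key to the next. The last holds a random serial number that identifies the concept.

The second is that the first key must be protected by a nearly maximal separation of quantum and classical query complexity.

**Theorem 3.** *For all sufficiently large $m$ and all $1\le\ell\le\log^3m$, there are distributions $(D_s)_{s\in\{0,1\}^\ell}$ on $\{0,1\}^m$ with the following properties.*

1. *A quantum algorithm making $\operatorname{polylog}m$ queries to $u\sim D_s$ outputs $s$ with probability $1-o(1)$.*
2. *For every randomized algorithm making at most $m/10$ queries, the transcripts under $D_s$ and $D_{s'}$ have total variation distance $o(1)$.*

*The $o(1)$ terms depend only on $m$.*

Take $\ell=1$, and set $f(u)=s$ whenever the quantum algorithm outputs $s$ on $u$ with probability at least $2/3$. This partial Boolean function has quantum query complexity $\operatorname{polylog}m$ and randomized query complexity greater than $m/10$.

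The closest results we know concern the $k$-fold Forrelation problem of Aaronson and Ambainis [1] and Tal's variant with a random orthogonal matrix [15]. Bansal and Sinha [5] and Sherstov, Storozhenko and Wu [14] separate $2^{O(k)}$ bounded-error quantum queries from roughly $m^{1-1/k}$ randomized queries. With polylogarithmically many quantum queries, this gives $m^{1-\Theta(1/\log\log m)}$, which is too weak for Theorem 2.

We use a Forrelation-like chain of Gaussian vectors, with small orthogonal matrices in place of signs. This avoids the loss $2^{O(k)}$. Our classical lower bound rests on log-concavity, in the spirit of Bauerschmidt and Bodineau's treatment of high-temperature spin systems [6].

## 2 Preliminaries

**Notation.** We write $\log$ for the base-2 logarithm and measure entropy in nats. Hamming weight is $|\cdot|$ and Hamming distance is $d(\cdot,\cdot)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Distance between distributions means total variation distance.

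**Query algorithms.** A quantum query maps $|i,b\rangle$ to $|i,b\oplus c_i\rangle$. Equivalently, it is $I-2\sum_{i:c_i=1}P_i$ for the mutually orthogonal projectors $P_i=|i\rangle\langle i|\otimes|-\rangle\langle-|$.

Given a $K$-bit string promised to have weight $0$ or $1$, its weight can be computed with certainty using $O(\sqrt K)$ quantum queries [8].

By Yao's principle [16], $R(\mathcal C)\le T$ if and only if every distribution on $\mathcal C$ admits a deterministic $T$-query learner with average success probability at least $2/3$.

**Balanced queries.** For a distribution $\mu$ on $\mathcal C$, let
$$\pi_i(\mu)=\min\{\mu(c_i=0),\mu(c_i=1)\}.$$
The next lemma is stated in [3] with the nonnegative adversary bound, which is $O(Q(\mathcal C))$.

**Lemma 4** ([3, Section 4]). *If $Q(\mathcal C)\le q$ and $\max_c\mu(c)\le5/6$, then $\max_i\pi_i(\mu)=\Omega(1/q^2)$.*

**Log-concave measures.** The Brascamp–Lieb variance inequality and Cauchy–Schwarz give the following.

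**Lemma 5** ([7]). *Consider a probability density proportional to $e^{-V}$ on a Euclidean space, where $V$ is smooth and $\nabla^2V\succeq\rho I$ for some $\rho>0$. Then all Lipschitz functions $f,f'$ satisfy*
$$|\operatorname{Cov}(f,f')|\le\operatorname{Lip}(f)\operatorname{Lip}(f')/\rho.$$

## 3 Upper bound on classical membership queries

### 3.1 A Kraft-type inequality

For $x>0$ define
$$g(x)=\ln\left(1+\frac4{(e^x-1)^2}\right).$$

**Lemma 6.** *If $Q(\mathcal C)\le q$, then for every $h\in\{0,1\}^N$ and $x>0$,*
$$\sum_{c\in\mathcal C}e^{-g(x)\,d(c,h)}\le\tfrac32\,e^{2qx}.$$

*Proof.* Identify an input $c$ with $S=\{i:c_i\ne h_i\}$. After absorbing the query operator of $h$ into the fixed unitaries, a query is $O_S=I-2\sum_{i\in S}P_i$.

We write the learner's state as $\psi_S=\sum_{T\subseteq S}\phi_T$, with vectors $\phi_T$ that do not depend on $S$. Initially $\phi_\emptyset$ is the starting state and the other vectors are zero. A fixed unitary acts on each $\phi_T$. Since $O_S\phi_T=O_T\phi_T-2\sum_{i\in S\setminus T}P_i\phi_T$, a query replaces $\phi_T$ by
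$$O_T\phi_T-2\sum_{i\in T}P_i\phi_{T\setminus\{i\}}.$$

Put $\lambda=(e^x-1)^2/4$ and $\Phi^2=\sum_T\lambda^{|T|}\|\phi_T\|^2$. Orthogonality of the $P_i$ gives
$$\sum_T\lambda^{|T|}\Big\|\sum_{i\in T}P_i\phi_{T\setminus\{i\}}\Big\|^2=\lambda\sum_T\lambda^{|T|}\sum_{i\notin T}\|P_i\phi_T\|^2\le\lambda\Phi^2.$$
By the triangle inequality, a query multiplies $\Phi$ by at most $1+2\sqrt\lambda=e^x$. Hence $\Phi^2\le e^{2qx}$ at the end.

Let $\Pi_S$ project onto output $S$. For $S\in\mathcal C$, Cauchy–Schwarz gives
$$\tfrac23\le\|\Pi_S\psi_S\|^2\le(1+1/\lambda)^{|S|}\sum_T\lambda^{|T|}\|\Pi_S\phi_T\|^2.$$
Here $1+1/\lambda=e^{g(x)}$. Divide by $e^{g(x)|S|}$, sum over $S\in\mathcal C$, and use $\sum_S\Pi_S\preceq I$. ∎

**Corollary 7.** *If $Q(\mathcal C)\le q$, then every distribution $\mu$ on $\mathcal C$ and every $x>0$ satisfy*
$$H(\mu)\le g(x)\sum_i\pi_i(\mu)+2qx+1.$$

*Proof.* Let $h$ be the coordinatewise majority under $\mu$, so that $\mathbb E_\mu d(c,h)=\sum_i\pi_i(\mu)$. The relative entropy of $\mu$ with respect to the distribution proportional to $e^{-g(x)d(c,h)}$ is nonnegative. Bound the normalizing constant of the latter by Lemma 6. ∎

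### 3.2 Proof of Theorem 1

If $N\ge q^6$, the theorem follows from (1). If $N\le q^{5/2}$, it follows from $R(\mathcal C)\le N$. So assume $q^{5/2}\le N\le q^6$. Lemma 6 with $x=\ln(1+2\sqrt N)$ gives
$$H_{\max}:=\ln|\mathcal C|=O(q\log q).$$

Fix a prior on $\mathcal C$. The learner always queries a coordinate maximizing $\pi_i$ under the current posterior. Set
$$x_0=\begin{cases}N/q^3&\text{if }N\le q^3,\\ 1+\ln(N/q^3)&\text{if }N>q^3,\end{cases}$$
and note that $qx_0\ge1$. We analyze the learner in two phases.

**Phase 1: Reducing the entropy to $4qx_0$.** Let $\mu$ be a posterior, and put $\tau=\min(\max_i\pi_i(\mu),1/q)$. The next answer has entropy at least $\tau\ln q$. For every $x>0$ we also have
$$H(\mu)-2qx-1\le\tau\,(Ng(x)+qH_{\max}).$$
This follows from Corollary 7 if $\tau<1/q$, and from $H(\mu)\le H_{\max}$ if $\tau=1/q$.

Let $E_t$ be the expected posterior entropy after $t$ queries. The difference $E_t-E_{t+1}$ is the expected entropy of the next answer, so
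$$E_t-E_{t+1}\ge\frac{(E_t-2qx-1)\ln q}{Ng(x)+qH_{\max}}.$$
If $qx\ge1$ and $E_t>4qx$, the numerator is at least $qx\ln q$. Reducing $E_t$ from at most $8qx$ to at most $4qx$ therefore takes at most
$$1+\frac{4(Ng(x)+qH_{\max})}{\ln q}$$
queries. Apply this with $x=2^jx_0$, for $j$ descending from $O(\log q)$ to $0$. We reach $E_t\le4qx_0$ after
$$O\left(\frac N{\log q}\sum_{j\ge0}g(2^jx_0)+q^2\log q\right)\tag{2}$$
queries.

We have $g(x)\le2\ln(3/x)$ for $x\le1$, and $g(x)\le16e^{-2x}$ for $x\ge1$. The sum in (2) is thus $O(\log^2(2q^3/N))$ if $N\le q^3$, and $O(q^3/N)$ otherwise. Since $q^2\log q=O(q^{5/2}/\log q)$, the cost (2) is within the claimed bound.

**Phase 2: Identifying the concept.** We finish as in [3]. Continue until some concept has posterior probability above $5/6$, and output it. By Lemma 4, every answer in this phase has conditional entropy $\Omega(\log q/q^2)$. The chain rule bounds the expected number of these queries by
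$$O\left(4qx_0\cdot\frac{q^2}{\log q}\right)=O\left(\frac{q^3x_0}{\log q}\right),$$
which is also within the claimed bound. Abort after six times this many queries. The error probability is at most $1/6+1/6$, and Yao's principle completes the proof. ∎

## 4 Lower bound on classical membership queries

In this section we prove the following proposition assuming Theorem 3, whose proof is deferred to Section 5.

**Proposition 8.** *Let $N=2^n$ be sufficiently large and let $1\le\kappa\le n/4$ be an integer. There is a class $\mathcal C\subseteq\{0,1\}^{2N}$ with*
$$Q(\mathcal C)=O\big(N^{1/3}(2^\kappa+\operatorname{poly}(n))\big),\qquad R(\mathcal C)=\Omega(\kappa N/n).$$

To deduce Theorem 2, use a power of two in $(N/4,N/2]$, pad with zeros, and take $\kappa=\lfloor\frac16\log(q^3/N)\rfloor$. Then $2^\kappa\le(q/N^{1/3})^{1/2}$, so the quantum cost is $o(q)$ when $a$ is large enough.

We first build a distribution on strings. A quantum algorithm will extract a long serial number from such a string, whereas a classical algorithm will find few of its ones.

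### 4.1 The distribution

Put $b=\lceil100n/\kappa\rceil$ and $r_j=2^jn$. Let $L$ be least with $br_L\ge N^{1/3}$, let $r=r_L$, and let $m$ be the largest power of two that is at most $r$. Then
$$400\le b\le100n,\qquad\sum_{j=1}^Lbr_j<4N^{1/3},\qquad m\ge\frac{N^{1/3}}{200n}.$$

For each $j\in[L]$, independently choose a uniformly random polynomial $f_j$ over $\mathbb F_N$ of degree less than $20r_j$. This is the *key* of level $j$, and it has $20r_jn$ bits. Also choose a uniform *serial number* of $br\kappa\ge100rn$ bits. The string consists of two arrays of length $N$.

**The first array.** The key $f_1$ has $40n^2\le\log^3m$ bits, so we can draw $u\sim D_{f_1}$ using Theorem 3. Split the array into $m$ blocks of length $K=N/m$. In block $i$, write $u_i$ at an independent uniform position $p_i$, and write zeros elsewhere.

**The second array.** Index this array by $\mathbb F_N$, and identify $\{0,1\}^\kappa$ with a fixed $\kappa$-dimensional $\mathbb F_2$-subspace $A\subseteq\mathbb F_N$.

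Level $j$ carries a message of $br_j\kappa\ge100r_jn$ bits. For $j<L$, the message is the $40r_jn$-bit key $f_{j+1}$, padded with zeros. For $j=L$, it is the serial number. Cut the message into $br_j$ symbols $e_{j,i}\in A$, indexed by fixed distinct field elements $i$. Place *item* $(j,i)$ at position
$$f_j(i)+e_{j,i}.$$
An entry of the array is $1$ exactly when some item, of any level, is placed there.

### 4.2 Reading the serial number quantumly

Exact search simulates a query to $u$ with $O(\sqrt K)$ queries to the first array. By Theorem 3, we can therefore recover $f_1$ with probability $1-o(1)$ using $N^{1/3}\operatorname{poly}(n)$ queries.

Given $f_j$, read every coset $f_j(i)+A$ in full. If no two items share a coset of $A$, each of these cosets contains a single $1$, which reveals $e_{j,i}$. This yields $f_2,\dots,f_L$ in turn and then the serial number, using at most $4N^{1/3}2^\kappa$ further queries.

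The values $f_j(i)$ are uniform and pairwise independent. So two items share a coset with total probability at most $16N^{2/3}2^\kappa/N=o(1)$. The algorithm thus outputs the serial number with probability $1-o(1)$.

### 4.3 Classical algorithms find few ones

**Lemma 9.** *Suppose $bt$ labeled items are placed in $[N]$, with uniform and $20t$-wise independent positions. A deterministic algorithm makes $T\le N/b$ queries, each returning the list of items at one position. Its transcript is within distance $2\cdot2^{-t}$ of the transcript for fully independent positions. In the fully independent case, it finds more than $10t$ items with probability at most $2^{-t}$.*

*Proof.* We may assume that exactly $T$ distinct positions are queried. With full independence, the number of items found is binomial with mean $btT/N\le t$. It exceeds $10t$ with probability at most $(e/10)^{10t}\le2^{-t}$.

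Fix a transcript that finds $h\le10t$ items. It occurs exactly when these items have specified positions and all other items avoid the queried set. The first condition has probability $N^{-h}$ in both models.

Conditional on it, the other items are uniform and $10t$-wise independent. Truncating inclusion–exclusion at orders $10t-1$ and $10t$ shows that the two probabilities of the second condition differ by at most
$$\binom{bt}{10t}b^{-10t}\le(e/10)^{10t}.$$
With full independence, that probability is at least $(1-1/b)^{bt}\ge4^{-t}$. The relative error is therefore at most $2^{-t}$. Summing over these transcripts proves the lemma. ∎

**Claim 10.** *On the distribution of Section 4.1, every decision tree of depth at most $N/b$ finds at most $21r$ ones with probability $1-o(1)$.*

*Proof.* We make the answers more informative. A query to block $i$ of the first array tells whether the position is $p_i$, and if so returns $u_i$. A query to the second array lists the items at that position.

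First we bound the number of positions $p_i$ that are found, with all other random choices fixed. At most $2m/b$ blocks receive $K/2$ or more queries. Among the first $K/2$ queries to a block, each finds $p_i$ with conditional probability at most $2/K$. These early successes are dominated by a binomial variable of mean at most $2m/b$. Since $b\ge400$, fewer than $m/10$ of the $p_i$ are found, except with probability $e^{-\Omega(m)}$.

Now condition on the keys and the serial number. Up to that exceptional probability, the run is a randomized algorithm making at most $m/10$ queries to $u$. By Theorem 3, drawing $u$ from $D_{0\cdots0}$ instead changes the transcript distribution by $o(1)$.

After this change, $f_1$ is used only to place the items of level 1. Conditional on all other random choices, their positions are uniform and $20r_1$-wise independent. Lemma 9 lets us make them fully independent at a cost of $2\cdot2^{-r_1}$. Then $f_2$ is used only to place level 2, and we repeat the step for each level.

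In the final experiment, level $j$ yields at most $10r_j$ items except with probability $2^{-r_j}$. All errors sum to $o(1)$. So in the original experiment, with probability $1-o(1)$, the tree finds at most $\sum_j10r_j\le20r$ items. The first array has at most $m\le r$ ones in total. ∎

### 4.4 From the distribution to a concept class

Call a pair consisting of a string and its serial number *good* if the algorithm of Section 4.2 outputs that serial number on that string with probability at least $2/3$. A random pair is good with probability $1-o(1)$. Let $\nu$ be the distribution conditioned on being good. Claim 10 still holds under $\nu$, and each serial number has probability at most $2\cdot2^{-100rn}$.

Draw $M=2^{30rn}$ independent samples from $\nu$. With probability $1-o(1)$, both of the following hold.

1. All serial numbers are distinct.
2. Every subcube $F\subseteq\{0,1\}^{2N}$ with $\nu(F)\ge2^{-22rn}$ contains at least $0.9M\nu(F)$ samples.

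The first property is a union bound over pairs. For the second, Chernoff's bound gives failure probability at most $\exp(-2^{8rn}/200)$ for each of the $3^{2N}$ subcubes.

Fix such samples and let $\mathcal C$ be their strings. These are distinct, because the pairs are good and have distinct serial numbers. The quantum learner reads the serial number and looks up the concept. This gives the bound on $Q(\mathcal C)$.

Consider a decision tree of depth at most $N/b$, without repeated queries. Call a leaf *sparse* if its path has at most $21r$ answers equal to $1$. There are at most $(N/b+1)^{21r}\le2^{21rn}$ sparse leaves. Their total $\nu$-mass is $1-o(1)$, and those of mass below $2^{-22rn}$ contribute at most $2^{-rn}$.

By property 2, at least $0.8M$ concepts reach sparse leaves. The tree is correct on at most one concept per leaf. Its success probability on a uniform concept is therefore at most
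$$0.2+2^{21rn}/M<2/3.$$
Hence $R(\mathcal C)>N/b=\Omega(\kappa N/n)$, which proves Proposition 8. ∎

## 5 Polylogarithmic quantum vs linear classical queries

It remains to prove Theorem 3. We first hide each bit from algorithms that read a $1/\operatorname{polylog}m$ fraction of the input. Then we raise this fraction to $1/10$.

### 5.1 Hiding a sign

Set
$$k=\lceil\log m\rceil,\qquad B=k^{10},\qquad\theta=\frac1{512B}.$$
Fix a $\frac1{10(k+1)}$-net of the orthogonal group on $\mathbb R^B$ in operator norm. By a volume bound, its elements can be named with $P=O(B^2\log k)$ bits. Let
$$w=\left\lfloor\frac m{10k^3(k+1)P}\right\rfloor,\qquad d=wB.$$
We split each $x\in\mathbb R^d$ into blocks $x^a\in\mathbb R^B$, for $a\in[w]$.

**Claim 11.** *There is a $d\times d$ orthogonal matrix $U$ in which every submatrix with at most $\theta^4d$ rows and at most $\theta^4d$ columns has norm at most $\theta$.*

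*Proof.* For Haar-random $U$ and fixed unit vectors $y,x$, the spherical cap bound gives
$$\Pr[|\langle y,Ux\rangle|>\theta/2]\le2e^{-\theta^2d/8}.$$
For each coordinate set of size $\lfloor\theta^4d\rfloor$, take a $1/4$-net of its unit sphere with at most $9^{\theta^4d}$ points. Together these nets have at most $(9e/\theta^4)^{\theta^4d}$ points.

Since $\theta\to0$ and $\theta^2d\to\infty$, a union bound gives a matrix $U$ with $|\langle y,Ux\rangle|\le\theta/2$ for all pairs of net points. The norm of a submatrix is at most twice the maximum over its nets. ∎

To hide $s\in\{\pm1\}$, draw independent standard Gaussian vectors $x_1,\dots,x_k\in\mathbb R^d$ and put $y_j=Ux_j$. With independent uniform signs $\varepsilon_{j,a}$, define the *cells*
$$v_{0,a}=x_1^a,\qquad v_{j,a}=\varepsilon_{j,a}\,(y_j^a,x_{j+1}^a)\quad(1\le j<k),\qquad v_{k,a}=s\,y_k^a.$$

Put $y_0=\mathbf1$ and $x_{k+1}=s\mathbf1$, where $\mathbf1$ is the all-ones vector. Let $W_{j,a}$ be the reflection of $\mathbb R^B$ that exchanges the unit vectors in the directions of $y_j^a$ and $x_{j+1}^a$. Negating both vectors does not change this reflection, so $W_{j,a}$ is a function of $v_{j,a}$ alone. For each cell, store the $P$-bit name of a net element nearest to $W_{j,a}$.

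Do this independently for each of the $\ell\le k^3$ bits of the key. The result is a string $z$ of length $m'\le m/10$.

### 5.2 The quantum algorithm

Let $W_j=\bigoplus_aW_{j,a}$. A standard Gaussian $X\in\mathbb R^B$ satisfies
$$\mathbb E(\|X\|-\sqrt B)^2\le\frac{\mathbb E(\|X\|^2-B)^2}B=2.$$
It follows that
$$\mathbb E\|W_jy_j-x_{j+1}\|^2=\sum_a\mathbb E\big(\|y_j^a\|-\|x_{j+1}^a\|\big)^2\le8w.$$

Put $e=\mathbf1/\sqrt d$. Since $Ux_j=y_j$ and all the matrices are orthogonal, telescoping gives
$$\mathbb E\|W_kUW_{k-1}\cdots UW_0e-se\|\le(k+1)\sqrt{8/B}=O(k^{-4}).$$
Except with probability $O(k^{-4})$, this distance is at most $1/10$. Replacing the reflections by the stored matrices changes it by at most another $1/10$. A Hadamard test of the stored product on $e$ then returns $s$ with probability at least $9/10$.

To apply the stored version of $W_j$, read the matrix of block $a$ in superposition, apply it, and uncompute. This takes $2P$ queries. Repeating the test $O(k)$ times for each key bit recovers the key with probability $1-O(1/k)$, using $\operatorname{polylog}m$ queries to $z$.

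### 5.3 The classical lower bound

We show that even access to the real-valued cells does not help. The argument uses the following decay of correlations.

**Lemma 12.** *Let vectors $\xi_1,\dots,\xi_k$ have joint density proportional to*
$$\exp\Big(-\sum_{j=1}^kV_j(\xi_j)+\sum_{j=1}^{k-1}\Psi_j(\xi_j,\xi_{j+1})\Big).$$
*Suppose each $V_j$ is a quadratic polynomial with $\nabla^2V_j\succeq I$, and each $\Psi_j$ is smooth with $\|\nabla^2\Psi_j\|\le1/8$. Then for all $\alpha,\beta$,*
$$|\operatorname{Cov}(\langle\alpha,\xi_1\rangle,\langle\beta,\xi_k\rangle)|\le8\cdot6^{-k}\|\alpha\|\|\beta\|.$$

*Proof.* Each $\xi_j$ occurs in at most two of the functions $\Psi$. So Lemma 5 applies with $\rho=3/4$, both to the joint law and after conditioning on any of the $\xi_j$.

The vectors form a Markov chain. Define $F_1(\xi_1)=\langle\alpha,\xi_1\rangle$ and
$$F_{j+1}(\xi_{j+1})=\mathbb E[F_j(\xi_j)\mid\xi_{j+1}],$$
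so that $F_k=\mathbb E[F_1\mid\xi_k]$.

Apart from normalization, the conditional density of $(\xi_1,\dots,\xi_j)$ depends on $\xi_{j+1}$ only through $e^{\Psi_j}$. Let $\partial$ denote the derivative in a unit direction of $\xi_{j+1}$. Gaussian tails justify differentiating under the integral, which gives
$$\partial F_{j+1}=\operatorname{Cov}\big(F_j(\xi_j),\,\partial\Psi_j(\xi_j,\xi_{j+1})\mid\xi_{j+1}\big).$$
The function $\partial\Psi_j$ is $\frac18$-Lipschitz in $\xi_j$. Hence
$$\operatorname{Lip}(F_{j+1})\le\tfrac43\cdot\tfrac18\operatorname{Lip}(F_j)=\tfrac16\operatorname{Lip}(F_j).$$
The required covariance equals $\operatorname{Cov}(F_k,\langle\beta,\xi_k\rangle)$. By Lemma 5, its absolute value is at most $\frac43\,6^{1-k}\|\alpha\|\|\beta\|$. ∎

**Lemma 13.** *Fix at most $\theta^4w$ cells of one copy of the construction, and let $p_s$ be their joint density when the hidden sign is $s$. At every point $v$ where each of these cells has squared norm at most $8B$,*
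$$|\ln p_{+1}(v)-\ln p_{-1}(v)|\le2w\,6^{-k}.$$

*Proof.* Let $S_j$ be the set of $a$ for which cell $(j,a)$ is chosen. For $j\in[k]$, let $Z_j$ consist of the blocks of $x_j$ in $S_{j-1}$ and the blocks of $y_j$ in $S_j$.

The $Z_j$ are independent centered Gaussians. Each has covariance $\begin{pmatrix}I&J^{\mathsf T}\\J&I\end{pmatrix}$ for a submatrix $J$ of $U$, and $\|J\|\le\theta$ by Claim 11. Put $\sigma^2=1-\theta\ge1/2$. We can write this covariance as $\sigma^2I+M_j^2$, with $M_j$ symmetric and $\|M_j\|^2\le2\theta$. Thus, in distribution,
$$Z_j=M_j\xi_j+\sigma\xi'_j$$
for independent standard Gaussians $\xi_j,\xi'_j$.

The chosen cells partition the coordinates of $(Z_1,\dots,Z_k)$. Let $\mu_{j,a}(\xi)$ be the part of $(M_1\xi_1,\dots,M_k\xi_k)$ belonging to cell $(j,a)$. Given $\xi$, the cells are independent Gaussians or two-component Gaussian mixtures, each component having covariance $\sigma^2I$. The mean is $\mu_{0,a}$ in row $0$ and $s\mu_{k,a}$ in row $k$. In the other rows it is $\pm\mu_{j,a}$, with equal probability.

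Multiplying the densities gives
$$p_s(v)=\Gamma(v)\int\exp\big(-V(\xi)+\langle\alpha,\xi_1\rangle+s\langle\beta,\xi_k\rangle\big)\,d\xi,$$
where $\Gamma$ does not depend on $s$, and
$$\begin{aligned}V(\xi)&=\sum_{j=1}^k\left(\frac{\|\xi_j\|^2}2+\frac{\|M_j\xi_j\|^2}{2\sigma^2}\right)-\sum_{j=1}^{k-1}\Psi_j(\xi_j,\xi_{j+1}),\\
\Psi_j(\xi_j,\xi_{j+1})&=\sum_{a\in S_j}\ln\cosh\frac{\langle v_{j,a},\mu_{j,a}(\xi)\rangle}{\sigma^2},\\
\langle\alpha,\xi_1\rangle&=\sum_{a\in S_0}\frac{\langle v_{0,a},\mu_{0,a}(\xi)\rangle}{\sigma^2},\qquad\langle\beta,\xi_k\rangle=\sum_{a\in S_k}\frac{\langle v_{k,a},\mu_{k,a}(\xi)\rangle}{\sigma^2}.\end{aligned}$$

We have $0\le(\ln\cosh)''\le1$. So the second derivative of $\Psi_j$ in a direction $\zeta=(\zeta_j,\zeta_{j+1})$ is nonnegative and at most
$$\frac{8B}{\sigma^4}\sum_{a\in S_j}\|\mu_{j,a}(\zeta)\|^2\le64B\theta\|\zeta\|^2=\tfrac18\|\zeta\|^2.$$
Similarly, $\|\alpha\|^2,\|\beta\|^2\le2\theta\cdot8Bw/\sigma^4\le w/8$.

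Define
$$F(t,t')=\ln\int\exp\big(-V(\xi)+t\langle\alpha,\xi_1\rangle+t'\langle\beta,\xi_k\rangle\big)\,d\xi.$$
Its mixed derivative is a covariance of the form in Lemma 12, so $|\partial_t\partial_{t'}F|\le w6^{-k}$. Since $V$ is even, $F(t,t')=F(-t,-t')$. Therefore
$$2\,|F(1,1)-F(1,-1)|=\left|\int_{-1}^1\!\int_{-1}^1\partial_t\partial_{t'}F\,dt\,dt'\right|\le4w6^{-k}.\qquad∎$$

Lemma 13 is a pointwise bound, so it also handles adaptive algorithms. For a deterministic algorithm, the density of a transcript is the joint density of the cells it queries, evaluated at the answers. This density factors over the $\ell$ independent copies.

By the chi-squared tail bound, some cell has squared norm above $8B$ with probability at most $me^{-B}$. On every transcript of at most $\theta^4w$ queries that contains no such cell, the log-densities for any two keys differ by at most $2\ell w6^{-k}$. The two transcript distributions are thus at distance at most
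$$me^{-B}+2\ell w6^{-k}=o(1).$$
The same holds for randomized algorithms, by averaging. It also holds for algorithms making $\theta^4w$ queries to $z$, since each bit of $z$ is a function of one cell.

### 5.4 Raising the fraction to a constant

We substitute sparse parities for the bits of $z$, as in Razborov's hardness condensation [12]. Put $h=\lfloor\theta^4w/2\rfloor$, so that $\log^2m\le m/h\le\operatorname{polylog}m$.

**Claim 14.** *There is a matrix $G\in\mathbb F_2^{m'\times m}$ of full row rank, with rows of weight at most $1+2m/h$, such that $|yG|>m/10$ whenever $|y|\ge h$.*

*Proof.* Take $G=[I\mid G']$, where the entries of $G'$ are independently $1$ with probability $1/h$. The row weights obey the bound with probability $1-o(1)$.

If $|y|\ge h$, the at least $0.9m$ coordinates of $yG'$ are independent, and each is $1$ with probability at least $(1-e^{-2})/2>0.43$. Hoeffding's inequality gives $\Pr[|yG'|\le m/10]\le e^{-0.16m}$. A union bound over the at most $2^{m/10}$ vectors $y$ finishes the proof. ∎

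Define $D_s$ by drawing $z$ for the key $s$, and then drawing $u$ uniformly subject to $Gu=z$. Each bit of $z$ is a parity of $\operatorname{polylog}m$ bits of $u$. Section 5.2 therefore gives part 1 of Theorem 3.

For part 2, let $I\subseteq[m]$ have size at most $m/10$, and put
$$Y_I=\{y:\operatorname{supp}(yG)\subseteq I\}.$$
Given $z$, the restriction $u_I$ is uniform subject to the equations $(yG)\cdot u=y\cdot z$ for $y\in Y_I$. Its law thus depends only on the bits of $z$ in the set $J_I=\bigcup_{y\in Y_I}\operatorname{supp}(y)$.

By Claim 14, every vector in the subspace $Y_I$ has weight less than $h$. The average weight in $Y_I$ is $|J_I|/2$, so $|J_I|<2h\le\theta^4w$.

The set $J_I$ only grows as $I$ grows. We can therefore simulate any adaptive algorithm making $m/10$ queries to $u$. At each query, add its index to $I$, read the new bits of $z$ in $J_I$, and sample the answer from its conditional law. This makes at most $\theta^4w$ queries to $z$ in total, so Section 5.3 gives part 2. Theorems 3 and 2 follow. ∎

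## 6 Future work

Our bounds leave two gaps.

- For $q$ in the range of Theorem 2, we conjecture that the lower bound is the truth, so that the square in Theorem 1 can be removed there. This would imply that $R(\mathcal C)=\Omega(N)$ requires $Q(\mathcal C)\ge N^{1/3+\Omega(1)}$.
- We have not optimized the power of $\log m$ in Theorem 3. The simulation of Bravyi, Gosset, Grier and Schaeffer [9] rules out a constant number of quantum queries. Do $O(\log m)$ suffice?
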